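# SHARP LIMITS FOR THE ANTITHETIC COUPLING OF TWO GIBBS SAMPLER CHAINS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Two Gibbs sampler chains can be coupled by driving one with uniform variates $U$ and the other with $1-U$. This is known to reduce the variance for monotone functions of attractive targets, and to remove its leading term for linear functions of normal targets. We study how far these results extend.

Suppose that the Hessian of $-\log\pi$ lies everywhere between $(1-\varepsilon)Q$ and $(1+\varepsilon)Q$, where $Q$ has unit diagonal and condition number at most $\kappa$. For the random scan and linear functions, we prove that the smallest long-run variance reduction factor, over all such targets in all dimensions, is asymptotic to

$$\frac12+\frac1{\varepsilon^2\kappa}\qquad\text{as }\varepsilon\to0,\ \kappa\to\infty .$$

In this limit the guarantee of a gain ends exactly at $\varepsilon^2\kappa=2$. Already in two dimensions, the variance can be almost doubled while the cross-correlation at lag zero is almost $-1$. We also construct a strictly positive distribution on an $8\times8$ grid for which, with either a random or a raster scan, the coupling almost doubles the long-run variance of every non-constant monotone function.

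KEYWORDS: Antithetic variates; Asymptotic variance; Condition number; Log-concave densities; Random scan Gibbs sampler; Worst-case bounds.

## 1 INTRODUCTION

The Gibbs sampler estimates the mean of a function $f$ under a distribution $\pi$ by averaging along a Markov chain $X^t$. Frigessi, Gåsemyr & Rue (2000), referred to below as FGR, add a second chain $Y^t$ that uses $1-U$ whenever the first uses the uniform variate $U$. They compare the estimators

$$\hat{\hat f}=\frac1{2T}\sum_{t=1}^T\{f(X^t)+f(Y^t)\},\qquad \hat f=\frac1{2T}\sum_{t=1}^{2T}f(X^t),\tag{1}$$

each of which costs $2T$ updates.

FGR prove that $\hat{\hat f}$ is never worse when $\pi$ is attractive and $f$ is non-decreasing in each component. For a normal target, a linear $f$ and a deterministic scan, they obtain $\mathrm{Var}(\hat{\hat f})=O(T^{-2})$, however strong the correlations are. For other targets they derive the heuristic approximation

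$$\frac{\mathrm{Var}(\hat{\hat f})}{\mathrm{Var}(\hat f)}\approx1+\mathrm{Corr}\big(f(X^t),f(Y^t)\big).\tag{2}$$

It suggests that the gain has little to do with the speed of mixing. They leave open whether the correlation in (2) is non-positive for all non-attractive targets and monotone $f$.

A posterior density is often close to normal and seldom exactly so. It is therefore natural to ask how much of the normal result survives a perturbation. Our main result answers this for the random scan, with an asymptotically exact formula that does not involve the dimension.

Section 2 fixes the setting. Section 3 bounds the variance ratio for nearly normal targets. Section 4 constructs targets that attain the bound asymptotically, and shows that (2) can be wrong by almost the largest possible amount. In Section 5 we answer the open question negatively, with one target that is bad for all monotone functions. Related work is discussed in Section 6, and the proofs are in the Appendix.

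## 2 THE COUPLED SAMPLER AND THE VARIANCE RATIO

At step $t$ both chains update the same site $i_t\in\{1,\dots,n\}$. In the *random scan* the sites are independent and uniform, and in the *raster scan* they are visited cyclically. The new value of $X_{i_t}$ is the $U_t$-quantile of its full conditional distribution. The new value of $Y_{i_t}$ is the $(1-U_t)$-quantile of its own full conditional. The $U_t$ are independent uniform variates, independent of the scan.

We assume that $X^0$ and $Y^0$ each have law $\pi$, and that the pair is independent of the scan and the $U_t$. Its joint law is otherwise arbitrary, so independent starts and a common start are both covered. Put

$$R_T=\frac{\mathrm{Var}(\hat{\hat f})}{\mathrm{Var}(\hat f)},\qquad R^-=\liminf_{T\to\infty}R_T,\qquad R^+=\limsup_{T\to\infty}R_T .$$

The variance reduction factor is the reciprocal of this ratio. Using upper and lower limits spares us any assumption of joint ergodicity.

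Whenever the single chain has a finite and positive asymptotic variance, the Cauchy–Schwarz inequality gives $R^+\le2$. A ratio of 2 means that the work spent on the second chain is entirely wasted.

## 3 COMPARING VARIANCES FOR NEARLY NORMAL TARGET DENSITIES

**DEFINITION 1** *For $0\le\varepsilon\le1/2$ and $\kappa\ge1$, let $\mathcal G(\varepsilon,\kappa)$ consist of the densities $\pi\propto e^{-V}$ on $\mathbb R^n$, for any $n\ge2$, such that $V$ is smooth and*

$$(1-\varepsilon)Q\preceq\nabla^2V(x)\preceq(1+\varepsilon)Q\quad\text{for all }x.\tag{3}$$

*Here $Q$ is a positive definite matrix with unit diagonal and condition number at most $\kappa$.*

The unit diagonal is only a normalization, because the algorithm commutes with rescaling of the components. The parameter $\varepsilon$ measures the departure from normality, and $\kappa$ measures the spread between the slow and fast directions of the sampler. Write

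$$\rho(\theta)=\frac{2\theta}{2+\theta}.$$

**THEOREM 1** *There is an absolute constant $C$ such that, for the random scan, every $\pi\in\mathcal G(\varepsilon,\kappa)$ and every non-constant linear $f$,*

$$\sqrt{R^+}\le\sqrt{\rho(\varepsilon^2\kappa)}+C\varepsilon\kappa^{1/4}\tag{4}$$

*and*

$$\limsup_{t\to\infty}\mathrm{Corr}\big(f(X^t),f(Y^t)\big)\le-1+C\varepsilon^2\sqrt\kappa .\tag{5}$$

Neither attractivity nor symmetry is assumed. The proof writes $f$ as a directional derivative of $V$ plus a remainder of size $\varepsilon$. The derivative nearly cancels between the two chains. The remainder need not cancel, and although it is small, it may decorrelate of the order of $\kappa$ times more slowly.

## 4 TARGET DENSITIES THAT ATTAIN THE BOUND

Let $Q=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^{\mathsf T}$ with $\lambda=n/(\kappa+n-1)$. Its condition number is $\kappa$, and $a=\mathbf 1/\sqrt n$ is a leading eigenvector. Write $z=Q^{1/2}x=sa+u$ with $u\perp a$, and define

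$$\psi_0(z)=\begin{cases}s|u|,&|s|\le|u|,\\ \tfrac12\,\mathrm{sign}(s)\,|z|^2,&|s|>|u|.\end{cases}$$

Our targets have potential

$$V=\tfrac12|z|^2+\varepsilon\psi(z),\tag{6}$$

where $\psi$ is a slightly smoothed version of $\psi_0$.

The sum of the components of $x$ is proportional to the fast variable $s$. Under (6), the conditional mean of $s$ is a small even function of the slow variable $u$. The coupling gives $u$ nearly opposite values in the two chains, so this small term is duplicated.

For a standard normal $z$, put

$$\omega_n=\frac{\big\{\mathrm E\big(|u|\,1_{\{|u|>|s|\}}\big)\big\}^2}{n-1}.$$

Then $\omega_2=0.318\ldots$, and $\omega_n\to1$ as $n\to\infty$.

**THEOREM 2** *Fix $n\ge2$ and $0<\omega<\omega_n$. There are densities $\pi_{\varepsilon,\kappa}\in\mathcal G(\varepsilon,\kappa)$ on $\mathbb R^n$ such that, for the random scan and $f(x)=x_1+\dots+x_n$,*

$$R^-\ge(1-o(1))\,\rho(\omega\varepsilon^2\kappa)\qquad\text{as }\varepsilon\downarrow0,\ \kappa\to\infty .$$

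The two theorems together identify the worst case.

**COROLLARY 1** *For the random scan, let $R^*(\varepsilon,\kappa)$ be the supremum of $R^+$ over $\pi\in\mathcal G(\varepsilon,\kappa)$ and non-constant linear $f$. As $\varepsilon\downarrow0$ and $\kappa\to\infty$, at any relative rate,*

$$\frac1{R^*(\varepsilon,\kappa)}\sim\frac12+\frac1{\varepsilon^2\kappa}.\tag{7}$$

*The same holds if $f$ is restricted to be the sum of the components.*

In particular, fix $\theta=\varepsilon^2\kappa$ and take $\varepsilon$ small enough. If $\theta<2$, the coupling helps for every target in the class and every linear function. If $\theta>2$, it hurts for some target and an increasing linear function.

The variance ratio in (7) is governed by $\varepsilon^2\kappa$, whereas the correlation in (5) is controlled by $\varepsilon^2\sqrt\kappa$. Between these scales the approximation (2) breaks down.

**COROLLARY 2** *For every $\eta\in(0,1/2)$ there are a $\kappa$ and a bivariate $\pi\in\mathcal G(\eta,\kappa)$ such that, for the random scan and $f(x)=x_1+x_2$,*

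$$\limsup_{t\to\infty}\mathrm{Corr}\big(f(X^t),f(Y^t)\big)\le-1+\eta\qquad\text{and}\qquad R^-\ge2-\eta .$$

Here (2) predicts a ratio near 0, and the true ratio is near 2.

## 5 A TARGET FOR WHICH EVERY MONOTONE FUNCTION LOSES

The examples above concern one function, and their cross-correlation at lag zero is negative. Without near normality, both features can be removed.

**THEOREM 3** *For every $\eta>0$ there is a strictly positive distribution $\pi$ on $\{1,\dots,8\}^2$ with the following properties.*

*(i) For both scans and every non-constant $f$ that is non-decreasing in each component, $R_T$ converges to a limit that is at least $2-\eta$.*

*(ii) The coupled random scan chain has a unique stationary law. Under this law, $\mathrm{Corr}(f(X),f(Y))\ge1-\eta$ for $f(x)=1_{\{x_1\ge5\}}$.*

To construct $\pi$, divide the eight values into the classes

$$C_0=\{1,4\},\quad C_1=\{3\},\quad C_2=\{2,7\},\quad C_3=\{6\},\quad C_4=\{5,8\}.$$

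Consider the nine blocks $C_j\times C_k$ with $k\in\{j-1,j\}$. Give weight 1 to the two end blocks $C_0\times C_0$ and $C_4\times C_4$, and a small weight $\delta$ to each of the other seven. Spread each weight uniformly over its block and normalize. We call the result $\pi_\delta$, and take $\pi$ to be a strictly positive perturbation of it.

Neighbouring classes are nested, so $U$ and $1-U$ select the same class from any given full conditional. Once the chains occupy the same block, they make their rare journeys between the two end blocks together. These journeys dominate the variance of every monotone function.

## 6 CONCLUSIONS

For the random scan and linear functions, the gain that can be guaranteed near a normal target is given asymptotically by (7). It depends on the conditioning as well as on the distance from normality. A strongly negative cross-correlation at lag zero does not certify a gain.

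Craiu & Meng (2005) extended the method of FGR to several chains, with covariance inequalities that again rely on monotonicity. Antithetic couplings of other dynamics are studied by Nüsken & Pavliotis (2019), Piponi, Hoffman & Sountsov (2020) and Farell (2026). It is known from this work that antithetic pairs are harmful for even functions of normal targets. Our examples transfer that effect to monotone functions. The result closest to Theorem 1 is due to Farell, who bounds the variance ratio for the last iterate of unadjusted Langevin chains on strongly log-concave targets with Lipschitz Hessian. That bound grows with the dimension.

Several tools in our proofs are borrowed. Derivatives of $V$ serve as control variates in Mira, Solgi & Imparato (2013). Dellaportas & Kontoyiannis (2012) exploit linear solutions of the Poisson equation for the normal Gibbs sampler. Lemma 1 uses the $L^2$ method as in Cordero-Erausquin, Fradelizi & Maurey (2004). The spectral gap that it implies is known from Ascolani, Lavenant & Zanella (2024); see Kook & Vempala (2026) for related bounds on convex bodies. The use of forward and backward martingales in Lemma 3 goes back to Lyons & Zheng (1988).

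We have not determined the analogue of (7) for the raster scan, nor the exact constant in a fixed dimension.

## A PROOFS

### A.1 Notation and standard facts

For a random sequence $F=(F_t)$, define the seminorms

$$[F]_T=\Big\{\frac1T\mathrm{Var}\sum_{t=1}^TF_t\Big\}^{1/2},\qquad[F]=\limsup_{T\to\infty}\,[F]_T .$$

Let $\sigma(h)=\lim_T[h(X)]_T$. This limit exists for all the chains considered below. By (1) and the parallelogram law,

$$R_T=\frac{[f(X)+f(Y)]_T^2}{2\sigma^2(f)}+o(1),\qquad [f(X)+f(Y)]_T^2+[f(X)-f(Y)]_T^2\to4\sigma^2(f).\tag{8}$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. Let $E_i$ be conditional expectation given $x_{-i}$, and let $P=n^{-1}\sum_iE_i$ be the random scan kernel. For centred $h$, put

$$\mathcal E(g)=\sum_i\|(I-E_i)g\|^2=n\langle g,(I-P)g\rangle,\qquad\|h\|_-^2=\sup_g\frac{\langle h,g\rangle^2}{\mathcal E(g)} .$$

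The Cauchy–Schwarz inequality shows that

$$\Big\|\sum_ih_i\Big\|_-^2\le\sum_i\|h_i\|^2\quad\text{if }E_ih_i=0\text{ for all }i.\tag{9}$$

When $P$ has a spectral gap, $n\|h\|_-^2=\langle h,(I-P)^{-1}h\rangle$. Since $P\succeq0$, the random scan then satisfies

$$\sigma^2(h)=2n\|h\|_-^2-\|h\|^2\ \ge\ n\|h\|_-^2\ \ge\ \|h\|^2 .\tag{10}$$

We also use the identity

$$\sum_{t=p}^{q-1}(I-P)h(X^t)=h(X^p)-h(X^q)+\sum_{t=p+1}^q\{h(X^t)-Ph(X^{t-1})\}.\tag{11}$$

Under the random scan, the terms in braces and their counterparts for $Y$ are martingale differences for the joint history of the two chains.

In Sections A.2 and A.3 the scan is random and $\pi$ satisfies (3). Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $Q$. Our upper bounds increase with $\kappa$, so we take $\kappa=\Lambda/\lambda$. Since $\mathrm{tr}\,Q=n$,

$$\lambda\le1\le\Lambda\le n-(n-1)\lambda .\tag{12}$$

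We change coordinates to $z=Q^{1/2}(x-\mathrm Ex)$, keeping the names $X^t$, $Y^t$ and $V$. Gradients now refer to $z$. Let $v_i$ be the $i$th column of $Q^{1/2}$, so that $|v_i|=1$ and $\sum_iv_iv_i^{\mathsf T}=Q$. An update of site $i$ is a move along $v_i$, and $\partial_i=v_i\cdot\nabla$ is the derivative with respect to $x_i$. Write

$$\nabla V(z)=z+b(z).$$

Then $\mathrm Eb=0$, and the Jacobian of $b$ is symmetric with operator norm at most $\varepsilon$.

The inequality of Brascamp & Lieb (1976), applied to $\pi$ and to its full conditionals, gives

$$\mathrm{Var}(g)\le\frac{\mathrm E|\nabla g|^2}{1-\varepsilon},\qquad\|(I-E_i)g\|^2\le\frac{\|\partial_ig\|^2}{1-\varepsilon}.\tag{13}$$

We take two facts from Cordero-Erausquin et al. (2004). First, because $\nabla^2V\succeq(1-\varepsilon)I$,

$$\mathrm{Var}(g)\le\frac{\mathrm E|\nabla g|^2}{2(1-\varepsilon)}\quad\text{whenever }\mathrm E\nabla g=0.\tag{14}$$

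Second, with $\partial_i^*w=-\partial_iw+w\,\partial_iV$, the functions $\sum_i\partial_i^*\partial_ig$ with $g\in C_c^\infty$ are dense among the centred functions of $L^2(\pi)$.

### A.2 Proof of Theorem 1

We need four lemmas. All constants in this section are absolute.

**LEMMA 1** *For centred $h$, let $B(h)$ be the least number such that $\langle h,g\rangle^2\le B(h)\,\mathrm E|\nabla g|^2$ for all $g\in C_c^\infty$. Then*

$$\|h\|_-^2\le\|h\|^2+\Big\{\frac{1+\varepsilon}\lambda-(1-\varepsilon)\Big\}B(h).\tag{15}$$

*Moreover, the spectral gap of $P$ is at least $\lambda/(3n)$.*

PROOF OF LEMMA 1 First let $h=\sum_i\partial_i^*\partial_ig$ with $g\in C_c^\infty$, and put $D=\sum_i\|\partial_ig\|^2$. Integration by parts and (3) give

$$\|\partial_i^*\partial_ig\|^2=\|\partial_i^2g\|^2+\mathrm E\{\partial_i^2V\,(\partial_ig)^2\}\le\|\partial_i^2g\|^2+(1+\varepsilon)\|\partial_ig\|^2,$$

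$$\|h\|^2=\sum_{i,j}\|\partial_i\partial_jg\|^2+\mathrm E\sum_{i,j}\partial_i\partial_jV\,\partial_ig\,\partial_jg\ge\sum_i\|\partial_i^2g\|^2+(1-\varepsilon)\lambda D .$$

Since $E_i\partial_i^*\partial_ig=0$, (9) yields

$$\|h\|_-^2\le\|h\|^2+\{1+\varepsilon-(1-\varepsilon)\lambda\}D .$$

Also $D^2=\langle h,g\rangle^2\le B(h)D/\lambda$, so $D\le B(h)/\lambda$. This proves (15) on a dense set.

By (13), $B(h)\le\|h\|^2/(1-\varepsilon)$, so the seminorm $B^{1/2}$ is continuous. As $\|\cdot\|_-$ is lower semicontinuous, (15) extends to all centred $h$. Inserting the same bound on $B$ gives $\|h\|_-^2\le3\|h\|^2/\lambda$. Hence $\mathcal E(h)\ge\lambda\|h\|^2/3$. ■

**LEMMA 2** *Let $\zeta_t=\partial_{i_t}V(X^t)+\partial_{i_t}V(Y^t)$. Given the whole scan and both chains up to time $t-1$, the variable $\zeta_t$ has mean zero and second moment at most $36\varepsilon^2$.*

PROOF OF LEMMA 2 A full conditional has density $e^{-w}$ with $|w''-1|\le\varepsilon$. Let $G$ be the increasing map that carries the standard normal law to it.

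Caffarelli's theorem, as stated by Chewi & Pooladian (2023), says that the increasing map from $e^{-w_1}$ to $e^{-w_2}$ is $\sqrt{k_1/k_2}$-Lipschitz if $w_1''\le k_1$ and $w_2''\ge k_2>0$. Applied to $G$ and to its inverse, it gives $(1+\varepsilon)^{-1/2}\le G'\le(1-\varepsilon)^{-1/2}$.

It follows that $\xi\mapsto w'(G(\xi))-\xi$ is $3\varepsilon$-Lipschitz. For standard normal $\xi$ it has mean zero, and hence second moment at most $9\varepsilon^2$. The two chains use the normal scores $\xi$ and $-\xi$, which cancel in $\zeta_t$. ■

The next lemma is the main estimate.

**LEMMA 3** *Let $W^t=X^t+Y^t$. For every unit vector $y$,*

$$\limsup_{N\to\infty}\mathrm E(y\cdot W^N)^2\le C\varepsilon^2\sqrt\kappa .$$

PROOF OF LEMMA 3 *Backward expansion.* With $\Pi_i=I-v_iv_i^{\mathsf T}$, we have

$$W^t=\Pi_{i_t}W^{t-1}+(v_{i_t}\cdot W^t)\,v_{i_t},\qquad v_{i_t}\cdot W^t=\zeta_t-v_{i_t}\cdot\{b(X^t)+b(Y^t)\}.\tag{16}$$

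Let $L=\lceil n/\sqrt{\lambda\Lambda}\,\rceil$, and let $K$ be the largest multiple of $L$ not exceeding $N$. Put $j_k=i_{N-k}$ and define

$$y_0=y,\qquad w_k=y_k\cdot v_{j_k},\qquad y_{k+1}=y_k-w_kv_{j_k}.$$

These quantities depend only on the scan. Moreover $\sum_kw_k^2\le1$, and $j_k$ is independent of $y_0,\dots,y_k$. Iterating (16) gives

$$y\cdot W^N=y_K\cdot W^{N-K}+\sum_{k<K}w_k\zeta_{N-k}-\Delta(X)-\Delta(Y),\tag{17}$$

where

$$\Delta(X)=\sum_{k<K}(y_k-y_{k+1})\cdot b_k,\qquad b_k=b(X^{N-k}).$$

Let $m_k=\mathrm E|y_k|^2$. Then $m_k-m_{k+1}=\mathrm E(y_k^{\mathsf T}Qy_k)/n$, so $m_k\le(1-\lambda/n)^k$. Given the scan, each $X^t$ and $Y^t$ has law $\pi$. The first term of (17) therefore tends to zero in $L^2$. The second has $L^2$ norm at most $6\varepsilon$, by Lemma 2. By symmetry, it remains to bound $\Delta(X)$.

*Movement of the weights.* We claim that

$$\mathrm E|y_k-y_p|^2\le3(m_p-m_k)\quad\text{for }p\le k.\tag{18}$$

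Put $A=I-Q/n$, so that $0\preceq A\preceq I$. Condition on $y_p=v$. Then $\mathrm Ey_{p+l}=A^lv$, and Jensen's inequality gives

$$|v|^2-\mathrm E|y_k|^2\ge\sum_{l<k-p}v^{\mathsf T}A^{2l}(I-A)v\ge\tfrac12v^{\mathsf T}(I-A^{k-p})v .$$

Now (18) follows from the identity

$$\mathrm E|y_k-v|^2=2v^{\mathsf T}(I-A^{k-p})v-(|v|^2-\mathrm E|y_k|^2).$$

*Summation by parts.* Cut the indices $0,\dots,K-1$ into blocks of length $L$, and let $p(k)$ be the first index of the block containing $k$. Summing by parts within each block gives $\Delta(X)=\Delta_1+\Delta_2$, where

$$\Delta_1=\sum_{l<K/L}(y_{lL}-y_{(l+1)L})\cdot b_{(l+1)L},\qquad\Delta_2=\sum_{k<K}(y_{k+1}-y_{p(k)})\cdot(b_{k+1}-b_k).$$

Put $d_l=m_{lL}-m_{(l+1)L}$. Conditioning on the scan and using (13) and (18), we get

$$(\mathrm E\Delta_1^2)^{1/2}\le C\varepsilon\sum_l\sqrt{d_l}.$$

Arrange the blocks in consecutive groups of $\lceil\sqrt\kappa\,\rceil$. Each complete group covers at least $n/\lambda$ steps, so the $d_l$ in group number $g=0,1,\dots$ sum to at most $e^{-g}$. The Cauchy–Schwarz inequality within each group gives $\sum_l\sqrt{d_l}\le C\kappa^{1/4}$. Thus $\mathrm E\Delta_1^2\le C\varepsilon^2\sqrt\kappa$.

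For $\Delta_2$, condition on the scan and define the functions

$$h_k=(I-E_{j_k})\{(y_{k+1}-y_{p(k)})\cdot b\}.$$

The states $X^{N-k-1}$ and $X^{N-k}$ differ only at site $j_k$. Hence

$$\Delta_2=\sum_{k<K}h_k(X^{N-k-1})-\sum_{k<K}h_k(X^{N-k}).$$

Since $E_{j_k}h_k=0$, the second sum consists of martingale differences in forward time. Each kernel $E_i$ is reversible, so the first sum consists of martingale differences in backward time. Therefore $\mathrm E\Delta_2^2\le4\sum_k\mathrm E\|h_k\|^2$.

For a fixed vector $v$ we have the pointwise bound

$$\sum_i\{\partial_i(v\cdot b)\}^2\le\Lambda\varepsilon^2|v|^2 .$$

Write $y_{k+1}-y_{p(k)}=(y_k-y_{p(k)})-w_kv_{j_k}$. The first part is independent of $j_k$, so (13) gives

$$\mathrm E\|h_k\|^2\le4\varepsilon^2\Big\{\frac\Lambda n\,\mathrm E|y_k-y_{p(k)}|^2+\mathrm Ew_k^2\Big\}.$$

By (18), $\sum_k\mathrm E|y_k-y_{p(k)}|^2\le3L\sum_ld_l\le3L$. Finally, $L\Lambda/n\le2\sqrt\kappa$. Thus $\mathrm E\Delta_2^2\le C\varepsilon^2\sqrt\kappa$. ■

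**LEMMA 4** *Let $S=a\cdot\nabla V$ with $|a|=1$, and let $\varepsilon$ be below a sufficiently small absolute constant. Then:*

*(i) $\sigma^2(S)=(1+O(\varepsilon))\,(2n\,a^{\mathsf T}Q^{-1}a-1)$.*

*(ii) $[S(X)+S(Y)]\le C\varepsilon\kappa^{1/4}\sigma(S)$.*

*(iii) If $r$ is orthogonal in $L^2(\pi)$ to all affine functions, then $\sigma^2(S+r)\ge(1-C\varepsilon)\{\sigma^2(S)+\sigma^2(r)\}$.*

PROOF OF LEMMA 4 Write $a=\sum_ic_iv_i$. Then $|c|^2=a^{\mathsf T}Q^{-1}a\ge1/n$. The linear function $\ell(z)=a^{\mathsf T}Q^{-1}z$ has $\partial_i\ell=c_i$, so $(I-E_i)\ell=c_i(I-E_i)(v_i\cdot z)$. As $E_i\partial_iV=0$, we obtain $S=S_0+S_1$ with

$$S_0=n(I-P)\ell,\qquad S_1=\sum_ic_i(I-E_i)(v_i\cdot b).$$

By (13), $\|(I-E_i)(v_i\cdot b)\|^2\le2\varepsilon^2$. Hence (9) gives $\|S_1\|_-^2\le2\varepsilon^2|c|^2$.

Integration by parts shows that $\|S\|^2$ and $\|\partial_iV\|^2$ lie in $[1-\varepsilon,1+\varepsilon]$. It follows that $\|(I-E_i)(v_i\cdot z)\|=1+O(\varepsilon)$, and so

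$$\|S_0\|_-^2=\mathcal E(\ell)=(1+O(\varepsilon))|c|^2 .$$

Now (10) and $n|c|^2\ge1$ give (i). In particular, $1\le n|c|^2\le C\sigma^2(S)$ and $\sigma(S_1)\le C\varepsilon\sigma(S)$.

For (ii), apply (11) to $\ell$ in both chains and add. The resulting martingale difference has second moment at most

$$\mathrm E\{\ell(W^t)-\ell(W^{t-1})\}^2=\mathrm E\big\{c_{i_t}^2\,(v_{i_t}\cdot W^t-v_{i_t}\cdot W^{t-1})^2\big\}.$$

Given $i_t$, the variable $v_{i_t}\cdot W^t$ has second moment at most $C\varepsilon^2$, by (16), (13) and Lemma 2. The vector $W^{t-1}$ is independent of $i_t$, so Lemma 3 applies to the other term. The upper limit of the display is therefore at most $C\varepsilon^2\sqrt\kappa\,|c|^2/n$. Thus

$$[S_0(X)+S_0(Y)]^2\le C\varepsilon^2\sqrt\kappa\;n|c|^2,$$

which together with the bound on $\sigma(S_1)$ proves (ii).

For (iii), by (10) half of the cross term in $\sigma^2(S+r)$ equals

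$$2n\langle r,\ell\rangle+2\langle r,(I-P)^{-1}S_1\rangle-\langle r,S\rangle .$$

The first term vanishes. The second is at most $2\sigma(r)\sigma(S_1)$ in absolute value. For the third, $|\langle r,S\rangle|=|\langle r,a\cdot b\rangle|\le\sqrt2\,\varepsilon\,\sigma(r)$. The total is $O(\varepsilon)\sigma(r)\sigma(S)$, as required. ■

PROOF OF THEOREM 1 Since $R^+\le2$, it suffices to prove (4) for $\varepsilon$ below an absolute constant. Centre $f$, and scale it so that $a=\mathrm E\{f(z)z\}$ is a unit vector. Put $S=a\cdot\nabla V$ and $r=f-S$.

Integration by parts gives $\mathrm E(Sz)=a$, so $r$ is orthogonal to all affine functions. For smooth Lipschitz $g$, we may thus replace $g$ by $g-z\cdot\mathrm E\nabla g$ in $\langle r,g\rangle$. Then (14) yields

$$\langle r,g\rangle^2\le\frac{\|r\|^2}{2(1-\varepsilon)}\,\mathrm E|\nabla g|^2 .\tag{19}$$

We use (19) twice. It shows directly that $B(r)\le\|r\|^2/\{2(1-\varepsilon)\}$. Also, $r+a\cdot b$ is linear, so $\|r\|^2=-\langle r,a\cdot b\rangle$, and (19) gives $\|r\|^2\le\varepsilon^2/\{2(1-\varepsilon)\}$. By Lemma 1 and (10),

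$$\sigma^2(r)\le(1+C\varepsilon)\,\frac{n\varepsilon^2(1+\lambda)}{2\lambda}.$$

Lemma 4(i) gives $\sigma^2(S)\ge(1-C\varepsilon)(2n-\Lambda)/\Lambda$. By (12), $2n-\Lambda\ge n(1+\lambda)-\lambda\ge n$. Hence

$$q:=\frac{2\sigma^2(r)}{\sigma^2(S)}\le(1+C\varepsilon)\,\varepsilon^2\kappa\Big(1+\frac\lambda n\Big)\le(1+C\varepsilon)(\varepsilon^2\kappa+\varepsilon^2).$$

Now (8) and parts (ii) and (iii) of Lemma 4 give

$$\sqrt{R^+}\le\frac{2\sigma(r)+C\varepsilon\kappa^{1/4}\sigma(S)}{\sqrt{2(1-C\varepsilon)\{\sigma^2(S)+\sigma^2(r)\}}}\le\sqrt{\rho(q)}+C'\varepsilon\kappa^{1/4}.$$

The function $\rho$ is increasing and concave, with $0\le\rho(\theta)\le\min(\theta,2)$. Therefore $\rho(q)\le(1+C\varepsilon)\{\rho(\varepsilon^2\kappa)+\varepsilon^2\}$, and (4) follows.

For (5), take $f=y\cdot z$ with $|y|=1$. Since $\langle f,y\cdot\nabla V\rangle=1$, we have $\mathrm{Var}(f)\ge1/(1+\varepsilon)$. The correlation equals $-1+\mathrm E(y\cdot W^t)^2/\{2\mathrm{Var}(f)\}$, and Lemma 3 completes the proof. ■

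### A.3 Proofs of Theorem 2 and the corollaries

PROOF OF THEOREM 2 Constants may now depend on $n$ and $\omega$. We may replace $\varepsilon$ by $\min(\varepsilon,\kappa^{-1/3})$, because this shrinks the class and changes $\rho(\omega\varepsilon^2\kappa)$ by a factor $1+o(1)$. We therefore assume that $\varepsilon^2\sqrt\kappa\to0$, and put $\theta=\varepsilon^2\kappa$.

*The target.* We use the uncentred coordinates $z=sa+u$ of Section 4. Let $d(z)$ be the distance from $z$ to the convex cone $\{s\le-|u|\}$. It equals $(s+|u|)/\sqrt2$ when $|s|\le|u|$, and $|z|$ when $s\ge|u|$. Hence

$$\psi_0(z)=\tfrac12\{d(z)^2-d(-z)^2\}.$$

Both $d^2$ and $|z|^2-d^2$ are convex, so $\frac12|z|^2\pm\psi_0$ are convex. Also, $\psi_0$ is odd and $a\cdot\nabla\psi_0=\max(|s|,|u|)$.

Let $\psi$ be the convolution of $\psi_0$ with a smooth even probability density of small support. Then $-I\preceq\nabla^2\psi\preceq I$, so (6) defines a member of $\mathcal G(\varepsilon,\kappa)$. The function $\varphi=a\cdot\nabla\psi$ is even, 1-Lipschitz and uniformly close to $\max(|s|,|u|)$.

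Under the standard normal law, integration by parts gives

$$\mathrm{Cov}\big(\max(|s|,|u|),\,|u|^2\big)=\mathrm E\big(|u|\,1_{\{|u|>|s|\}}\big).$$

We can thus fix the smoothing so that

$$\frac{\mathrm{Cov}(\varphi,|u|^2)^2}{\mathrm E|u|^2}>\omega\tag{20}$$

under the standard normal law. By dominated convergence, (20) also holds under $\pi$ for all small $\varepsilon$. Note also that $\mathrm Ez=-\varepsilon\mathrm E\nabla\psi=O(\varepsilon)$.

*The two parts of $f$.* The sum $x_1+\dots+x_n$ is a multiple of $s$, so we take $f=s-\mathrm Es$. Then $f=S+r$ with

$$S=a\cdot\nabla V,\qquad r=-\varepsilon(\varphi-\mathrm E\varphi),\qquad\|r\|^2\le2\varepsilon^2 .$$

Since $Qa=\Lambda a$ and $\Lambda\to n$, Lemma 4 gives

$$\sigma(S)\to1,\qquad[S(X)+S(Y)]=O(\varepsilon\kappa^{1/4})=o(\sqrt\theta).\tag{21}$$

For $g=|u|^2$, (13) gives $\mathcal E(g)\le4\lambda\,\mathrm E|u|^2/(1-\varepsilon)$. Use this $g$ in the definition of $\|r\|_-$. By (10), (20) and $n/\lambda\ge\kappa$,

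$$\sigma^2(r)\ge(1-\varepsilon)\frac{\omega\theta}2-2\varepsilon^2=(1-o(1))\frac{\omega\theta}2 .\tag{22}$$

*The remainder is duplicated.* We show that

$$[r(X)-r(Y)]=o(\sqrt\theta).\tag{23}$$

As $\varphi$ is even and 1-Lipschitz, $|r(X^t)-r(Y^t)|\le\varepsilon|X^t+Y^t|$. Lemma 3, applied to an orthonormal basis, and the bound on $\mathrm Ez$ give

$$\limsup_t\mathrm E|X^t+Y^t|^2\le C\varepsilon^2\sqrt\kappa\to0 .$$

So $r(X^t)-r(Y^t)$ has $L^2$ norm at most some $\alpha=o(\varepsilon)$ for all large $t$.

Let $h=(I-P)^{-1}r$. By Lemma 1, $\|h\|\le C\kappa\varepsilon$. Subtract the identities (11) for the two chains, and call the resulting martingale differences $D_t$. Then $[D]=[r(X)-r(Y)]$. Any sufficiently late sum of $M$ consecutive $D_t$ has $L^2$ norm at most $M\alpha+4\|h\|$. Sums over disjoint intervals are orthogonal, so

$$[r(X)-r(Y)]\le\sqrt M\,\alpha+\frac{4\|h\|}{\sqrt M}.$$

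With $M=\lceil k\kappa\rceil$ and $k$ fixed, the right side is at most $\sqrt\theta\,\{o(1)+Ck^{-1/2}\}$. Since $k$ can be arbitrarily large, (23) follows.

*Conclusion.* From (21)–(23) and the triangle inequality,

$$\liminf_T\,[f(X)+f(Y)]_T^2\ge(1-o(1))\,2\omega\theta,\qquad[f(X)-f(Y)]^2\le4+o(1+\theta).$$

By (8),

$$R^-\ge(1-o(1))\frac{4\omega\theta}{2\omega\theta+4}=(1-o(1))\,\rho(\omega\theta).\qquad■$$

PROOF OF COROLLARY 1 Put $\theta=\varepsilon^2\kappa$. We must show that $R^*\sim\rho(\theta)$.

If $\theta\le\kappa^{1/3}$, the second term of (4) divided by the first is $C\kappa^{-1/4}\sqrt{1+\theta/2}$, which tends to zero. If $\theta>\kappa^{1/3}$, then $\rho(\theta)\to2$, while $R^*\le2$. Hence $R^*\le(1+o(1))\rho(\theta)$.

For the reverse inequality, apply Theorem 2 and use $\rho(\omega\theta)\ge\omega\rho(\theta)$. Taking $n$ large lets $\omega$ be arbitrarily close to 1. ■

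PROOF OF COROLLARY 2 Take $n=2$ and $\omega=0.3$, and fix $\theta$ with $\rho(\omega\theta)>2-\eta$. Let $\kappa=\theta/\varepsilon^2$ and $\varepsilon\to0$. Then $\varepsilon^2\sqrt\kappa\to0$, so Theorem 2 and (5) give both assertions for small $\varepsilon$. ■

### A.4 Proof of Theorem 3

We first work with $\pi_\delta$, where $\delta\le1/7$. All its row and column sums are positive, so the updates are defined from every point of the grid. Normalize the monotone function so that $f(1,1)=0$ and $f(8,8)=1$. Such functions form a compact set.

*The joint chain.* Let $H$ be the permutation $(1\,4)(2\,7)(5\,8)$, applied to each component. A full conditional depends only on the class of the other component, and it is uniform within classes. Its support is one of

$$\{1,4\},\quad\{1,3,4\},\quad\{2,3,7\},\quad\{2,6,7\},\quad\{5,6,8\},\quad\{5,8\}.$$

On each of these sets, $H$ reverses the order and preserves the conditional probabilities. The $(1-U)$-quantile is therefore almost surely the image under $H$ of the $U$-quantile. Hence the set $\{Y=H(X)\}$ is absorbing.

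Call an update *outer* if $U$ is sufficiently near 0, and *inner* if $U$ is sufficiently near $1/2$. In both chains, an outer update selects a class with even index. An inner update selects a class with odd index whenever one is available.

Start anywhere, and make an outer update of site 1. Then make inner updates of sites 2 and 1, followed by outer updates of sites 2 and 1. In each chain, these four steps change the class index of $x_1$ according to $4\mapsto2$, $2\mapsto0$, $0\mapsto0$. Repeat the four steps, and finish with outer updates of sites 2 and 1. The result is $X=(1,1)$, $Y=(4,4)$.

This sequence has positive probability under either scan. (For the raster scan we include the next site in the state, and make one preliminary update if needed.) So the joint chain has exactly one recurrent class, and $Y=H(X)$ on it. With $f_o=(f-f\circ H)/2$, (8) gives

$$\lim_TR_T=2-\frac{2\sigma^2(f_o)}{\sigma^2(f)}.\tag{24}$$

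*The numerator is bounded.* We have $|f_o|\le1/2$, and $f_o$ averages to zero on each block. Given the scan and the sequence of blocks visited, the sampled values are independent and uniform in their classes. Thus $f_o(X^t)$ and $f_o(X^{t+k})$ are conditionally centred, and they are conditionally independent once both sites have been updated. The latter fails with probability at most $2^{1-k}$. Therefore

$$\sigma^2(f_o)\le\frac14\Big(1+2\sum_{k\ge1}2^{1-k}\Big)=\frac54 .$$

*The denominator is large.* Let $\bar f=f-\mathrm Ef$. On centred functions, let $\Gamma_i$ be the sum of all alternating products of $E_1$ and $E_2$ that begin with $E_i$, and put $\Gamma=\Gamma_1+\Gamma_2$. These series converge, because the single chain is irreducible on the finite support of $\pi_\delta$.

Since $E_i(I+\Gamma)=2\Gamma_i$, we have $I+\Gamma=(I-P)^{-1}$. Summing autocovariances shows that the raster scan has $\sigma^2(f)=\langle\bar f,(I+\Gamma)\bar f\rangle$. Together with (10), this gives, for both scans and any non-constant $g\in L^2(\pi_\delta)$,

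$$\sigma^2(f)\ge\langle\bar f,(I-P)^{-1}\bar f\rangle\ge\frac{\langle\bar f,g\rangle^2}{\langle g,(I-P)g\rangle}.$$

Take $g=1_{C_4\times C_4}-1_{C_0\times C_0}$. Every point of $C_0\times C_0$ lies below every point of $C_4\times C_4$, and these four-point blocks contain $(1,1)$ and $(8,8)$ respectively. The two block averages of $f$ thus differ by at least $1/4$, so

$$\langle\bar f,g\rangle\ge\frac1{4(2+7\delta)} .$$

One update changes $g$ by at most 1, and only if it starts or ends in a block of weight $\delta$. Hence $\langle g,(I-P)g\rangle\le7\delta/(2+7\delta)$. It follows that $\sigma^2(f)\ge1/(336\,\delta)$. By (24),

$$\lim_TR_T\ge2-840\,\delta$$

for both scans and all normalized monotone $f$.

For $f=1_{\{x_1\ge5\}}$ we have $f(H(x))=f(x)$ unless $x_1\in C_2$, an event of probability at most $\delta$. Since $\mathrm{Var}(f)\to1/4$, the stationary cross-correlation tends to 1 as $\delta\to0$. Fix $\delta$ so that both assertions of the theorem hold for $\pi_\delta$ with $\eta/2$ in place of $\eta$.

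*Strict positivity.* Let $\pi$ be a mixture of $\pi_\delta$ and the uniform distribution on the grid. The joint transition probabilities are continuous in the mixing weight, since they are given by lengths of intersections of quantile intervals.

For finite chains with one recurrent class, the stationary law and the centred solution of the Poisson equation are unique solutions of linear systems. They depend continuously on the transition matrix, and hence so do asymptotic variances, whatever the initial law. This continuity is uniform over our compact set of functions $f$, on which $\sigma^2(f)$ is bounded away from zero. A sufficiently small positive mixing weight therefore gives (i) and (ii). ■
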